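\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.6in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\title{Equilibrium Without Knowing $n$:\\ A Classification of Witnessed Locally Checkable Problems\\ on Oriented Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the size $n$ of a network is unknown, a rational agent can pose as several agents. Afek, Mansour, Rafaeli and Sulamy showed that this rules out equilibrium for some distributed problems but not for others. We determine where the boundary lies for locally checkable problems without inputs on oriented synchronous rings. Problems are taken in \emph{witnessed} form, in which an agent's label is also output by its neighbors. Agents are computationally unbounded, may value a failed run as highly as their worst legal outcome, and know only that $n$ exceeds a constant.

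If agents care about their own labels, an equilibrium exists if and only if the problem is solvable in $O(\log^* n)$ rounds of the LOCAL model. For every such problem we give an exact equilibrium that runs in $O(\log^* n)$ rounds when $id$s are polynomial in $n$. For every other problem, some prior that confines $n$ to within a constant factor already admits no equilibrium. A single algorithm that is an equilibrium for \emph{all} utility functions exists if and only if the problem is solvable in $O(1)$ rounds. Thus incentives alone distinguish the three LOCAL complexity classes of oriented rings.
\end{abstract}

\section{Introduction}

What a distributed algorithm can achieve depends on what its participants know when it starts. Obedient processors can learn the size $n$ of the network by counting themselves. Rational agents cannot rely on such a count, because an agent will present several identities whenever that improves its outcome. This deviation is called \emph{duplication}, or a Sybil attack~\cite{Douceur}.

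Afek, Mansour, Rafaeli and Sulamy~\cite{AMRS} found that the effect of duplication varies from problem to problem. With no upper bound on $n$, Knowledge Sharing has no equilibrium, while Orientation and Ring Partition have one. They asked for further problems of the second kind, in particular ones with non-constant radius in the LOCAL model. An earlier version of their work~\cite[Section 6]{ARS17} poses the general question: what property separates the problems that need knowledge of $n$ from those that do not?

As an example, suppose that stations around a ring must choose frequencies. Adjacent stations need different frequencies, each station must tune in to the frequencies of its two neighbors, and each has a favorite frequency for itself. We show that with two frequencies, on even rings of unknown size, every algorithm leaves some station with a profitable deviation. With three frequencies there is an algorithm that leaves none on any large ring, and it is asymptotically as fast as the best algorithm for obedient processors.

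The example is a \emph{witnessed locally checkable problem}. Each agent outputs a label from a finite set together with the labels of its neighbors. The reports must agree, and adjacent labels must satisfy a fixed constraint. On oriented rings every such problem has LOCAL complexity $O(1)$, $\Theta(\log^* n)$ or $\Theta(n)$~\cite{NS,Brandt}. We answer the general question for this whole class. Below, \emph{no knowledge of $n$} means that one algorithm must be an equilibrium on all sufficiently large rings on which the problem has a solution.

\begin{theorem}\label{thm:main}
Let $D$ be a witnessed locally checkable problem on oriented rings, in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item If agents care only about their own labels, $D$ has an equilibrium with no knowledge of $n$ if and only if it is solvable in $O(\log^* n)$ rounds. In that case, for every $r$, one algorithm serves for all utilities that depend on the labels within distance $r$. It takes $O(\log^* N)$ rounds, where $N$ is the largest $id$.
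\item $D$ has an algorithm that is an equilibrium with no knowledge of $n$ for all utilities at once if and only if it is solvable in $O(1)$ rounds.
\item If $D$ needs $\Theta(n)$ rounds, there is a constant $C$ such that whenever $\beta\ge C\alpha$, some prior on rings with $\alpha\le n\le\beta$ admits no equilibrium, even if agents care only about their own labels.
\end{enumerate}
\end{theorem}

Algorithms here do not read the agents' utilities. Part 1 remains true if they may read preferred labels that are independent and uniform (Theorem~\ref{thm:reading}).

Our algorithm lets the two ends of every edge draw a random map, which turns the label at one end into the label at the other. If the composition of the maps along a path is constant, a cheater has no influence across that path. Independent maps achieve this only with high probability, which is not enough for an exact equilibrium. We correlate the maps so that the composition is \emph{always} constant, while the labels around any cheater still follow a fixed Markov chain.

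The impossibility results all start from one observation. A large ring can be cut into paths, each of which could be the honest part of a smaller ring. Whatever happens to these paths in an honest run can be reproduced by cheaters in the smaller rings. For arbitrary utilities this forces the output to be a Markov chain that forgets its state after a bounded number of steps (Theorem~\ref{thm:markov}).

Table~\ref{tbl} lists the results. Its last column explains the focus on rings: in arbitrary $2$-connected networks only the trivial class survives.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
LOCAL & Examples & \shortstack{\strut Rings,\\ own-label utilities} & \shortstack{\strut Rings,\\ arbitrary utilities} & \shortstack{\strut $2$-connected networks,\\ own-label utilities}\\ \hline
$O(1)$ & Independent set & \checkmark & \checkmark & \checkmark\\ \hline
$\Theta(\log^* n)$ & \shortstack{\strut $3$-Coloring, MIS,\\ maximal matching} & \shortstack{\checkmark\\ Theorem~\ref{thm:alg}} & \shortstack{Impossible\\ Theorem~\ref{thm:markov}} & \shortstack{Impossible\\ Theorem~\ref{thm:general}}\\ \hline
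$\Theta(n)$ & \shortstack{\strut $2$-Coloring,\\ perfect matching} & \shortstack{Impossible\\ Theorem~\ref{thm:global}} & \shortstack{Impossible\\ Theorem~\ref{thm:global}} & \shortstack{Impossible\\ Theorem~\ref{thm:general}}\\ \hline
\end{tabular}
\caption{Equilibria for witnessed problems with no knowledge of $n$. The complexities and examples refer to oriented rings.}
\label{tbl}
\end{table}

Both restrictions on the problems matter. Ring Partition is not locally checkable, so the classification does not cover it. Witnessing prevents an agent from changing its own label after its neighbors have finished. Our impossibility proofs do not need it, but our algorithm does. In particular, we do not settle the unwitnessed Coloring problem that~\cite{AMRS} lists as open.

\subsection{Related Work}

Abraham, Dolev and Halpern~\cite{ADH} gave equilibria for Leader Election in networks of rational agents, and Afek et al.~\cite{AGLS} developed the Wake-Up and Knowledge Sharing building blocks. Yifrach and Mansour~\cite{YM} studied protocols that are equilibria for all utilities at once. The closest works to ours are~\cite{ARS17,ARS18,AMRS}, which study duplication one problem at a time. Bank, Sulamy and Waserman~\cite{BSW} limit duplication through a small $id$ space.

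Locally checkable problems are due to Naor and Stockmeyer~\cite{NS}. Their classification on oriented rings builds on~\cite{CV,Linial,NS}, and we use the formulation of Brandt et al.~\cite{Brandt}. Collet, Fraigniaud and Penna~\cite{CFP} prove that equilibria exist for greedily solvable locally checkable problems. In their games an agent chooses how to draw tentative labels within a fixed generic algorithm, and it cannot forge messages or identities.

Composing random maps until they coalesce is the idea of Propp and Wilson~\cite{PW}, which Neal~\cite{Neal} applied around a circle. Lemma~\ref{lem:ticket} is a form of Nummelin's splitting~\cite{Nummelin}. We match only local marginals, since sampling a whole near-uniform coloring of a path takes $\Omega(\log n)$ rounds~\cite{FSY}. Lemma~\ref{lem:product} is the standard argument for parallel repetition of interactive proofs~\cite[Appendix C]{Goldreich}, and similar product bounds are known for coin flipping~\cite{HW}. The last step of Theorem~\ref{thm:markov} is related to Schramm's theorem that no hidden Markov chain is a finitely dependent coloring; see~\cite{HL}.

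\section{Model}\label{sec:model}

We work in the synchronous message-passing model of~\cite{AMRS}. Except in Section~\ref{sec:general}, the network is an oriented ring of $n\ge3$ agents. We call the clockwise direction \emph{right}. Agents have distinct positive integer $id$s, and a \emph{ring} includes its assignment of $id$s. All agents start together and run the same code. They have private randomness and unbounded computational power. Messages are finite strings, and what an agent sends in a round can depend only on messages received in earlier rounds.

\subsection{Locally Checkable Problems}

\begin{definition}[Witnessed Problem]
A problem is a directed graph $D$ on a set $\Sigma$ of $k$ labels, with at least one directed cycle. Loops are allowed. Each agent $v$ outputs $\bot$ or a triple of labels $(x_v^-,x_v,x_v^+)$, where $x_v$ is its own label. The output is \emph{legal} if every agent outputs a triple and, whenever $v$ is the right neighbor of $u$,
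\[
(x_u,x_v)\text{ is an arc of }D,\qquad x_u^+=x_v,\qquad x_v^-=x_u .
\]
A ring is \emph{feasible} if it has a legal output.
\end{definition}

Legal outputs correspond to closed walks of length $n$ in $D$. Constraints of larger radius take this form when windows of consecutive values are used as labels.

The \emph{period} of a strongly connected component that contains a cycle is the greatest common divisor of its cycle lengths. We call $D$ \emph{trivial} if it has a loop, \emph{flexible} if it has no loop but has a component of period $1$, and \emph{global} otherwise. The deterministic LOCAL complexity in these cases is $O(1)$, $\Theta(\log^* n)$ and $\Theta(n)$, respectively~\cite[Claim 1]{Brandt}. If $D$ is trivial or flexible, all large rings are feasible.

\subsection{Equilibrium and Priors on $n$}

Following the Solution Preference normalization of~\cite{AMRS}, utilities lie in $[0,1]$ and equal $0$ when the output is not legal. We consider three classes.
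\begin{itemize}
\item An \emph{own-label} utility of agent $a$ is $1$ on legal outputs in which $x_a$ is its preferred label, and $0$ otherwise.
\item An \emph{$r$-local} utility depends, on legal outputs, only on the labels within distance $r$ of $a$.
\item An \emph{arbitrary} utility may depend on the ring and on all the labels.
\end{itemize}
A deviating agent may use any strategy on its two edges. In particular, it may simulate any number of fake agents and choose that number adaptively. It still produces a single output.

\begin{definition}[Equilibrium]
A \emph{prior} $\sigma$ is a distribution on feasible rings. An algorithm is an equilibrium for $\sigma$ and a class of utilities if:
\begin{enumerate}
\item on every ring in the support of $\sigma$, the honest run is legal with probability $1$;
\item when the ring is drawn from $\sigma$ and $a$ is a uniformly random agent in it, no deviation raises the expected utility of $a$, for any utility in the class. A deviation may depend on the $id$ of $a$.
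\end{enumerate}
\end{definition}

\begin{definition}[No Knowledge of $n$]
An algorithm is an equilibrium \emph{with no knowledge of $n$} if, for some constant $\alpha\ge3$, it is an equilibrium for every prior on feasible rings with at least $\alpha$ agents.
\end{definition}

Equivalently, on each such ring no agent gains by deviating, even if it knows the ring. A trivial problem has such an equilibrium for arbitrary utilities: everyone outputs a fixed label that has a loop. When $n$ is known, agents can solve any problem by rotating a fixed solution by a random offset obtained from Knowledge Sharing~\cite{AGLS}. The obstacles we find therefore come from not knowing $n$.

\subsection{Sybil Attacks}

A \emph{segment} is a path of honest agents whose two outer edges lead to an \emph{environment}. The environment may send anything on these edges, and may at some point make one \emph{declaration}. The length and the $id$s of a segment may be random and hidden from the environment. An \emph{event} of the segment requires that all its agents produce outputs, and that these outputs, together with the declaration if one is required, lie in a given set. The \emph{value} $\val(E)$ of an event $E$ is the supremum of $\Pr[E]$ over all environments.

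\begin{lemma}\label{lem:product}
Suppose $d$ independent segments are attached to one environment, which makes a separate declaration for each. If $E_i$ is an event of segment $i$, then
\[
\Pr[E_1\cap\dots\cap E_d]\le\prod_{i=1}^d\val(E_i).
\]
\end{lemma}

\begin{proof}
Treat declarations as messages and fix the environment's coins. It suffices to prove the lemma for the events that $E_i$ has occurred by round $T$, and then let $T\to\infty$.

Let $h_i$ be the transcript so far on the outer edges of segment $i$. Conditioning on $h_1,\dots,h_d$ restricts the randomness of each segment to the values that reproduce its side of $h_i$, and imposes no other condition. So the segments remain independent, and the conditional law of segment $i$ depends only on $h_i$.

Let $V_i(h_i)$ be the supremum of the conditional probability of $E_i$ over all ways for an environment to continue from $h_i$. In the next round the environment's messages are determined by the transcripts, and the segments' messages are conditionally independent. Whichever message is sent to segment $i$, the expectation of $V_i$ does not increase. Hence $\prod_i V_i(h_i)$ is a supermartingale. It starts at the product of the values, and at round $T$ it equals the conditional probability that all the events have occurred.
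\end{proof}

A segment \emph{closes with $x$} if the declaration is a triple with middle label $x$ that completes the segment's outputs to a legal output of the ring formed by the segment and one more agent. An environment that makes the segment close with $x$ is thus a deviation by which that agent obtains $x$.

We will use the following fact repeatedly. Suppose a segment runs between agents $u$ and $v$ of a larger network, from $u$ towards $v$, and the network produces a legal output with $x_u=x_v=x$. Then the segment closes with $x$ under the declaration $(x_v^-,x,x_u^+)$.

\section{Algorithm}\label{sec:alg}

Let $D$ have a component $\Sigma_0$ of period $1$. Fix an irreducible aperiodic stochastic matrix $P$ on $\Sigma_0$ whose entries are rational and are positive only on arcs of $D$. The simple random walk on the component is one choice. Let $\pi$ be the stationary distribution of $P$, and extend $P$ and $\pi$ by zero to the other labels. For $r\ge1$ put
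\[
Q(y_{-r},\dots,y_r)=\pi(y_{-r})\prod_{i=-r+1}^{r}P(y_{i-1},y_i).
\]

\begin{theorem}\label{thm:alg}
For every such $P$ and $r$ there are a constant $\alpha$ and an algorithm with the following properties on every oriented ring with at least $\alpha$ agents.
\begin{enumerate}
\item The honest run is always legal and takes $O(\log^* N)$ rounds, where $N$ is the largest $id$.
\item Whatever an agent $a$ does, and for every $y$, the probability that the output is legal and the labels within distance $r$ of $a$ are $y$ is at most $Q(y)$. If $a$ is honest, it equals $Q(y)$.
\end{enumerate}
The algorithm uses neither $n$ nor $N$. It is therefore an equilibrium with no knowledge of $n$ for all $r$-local utilities.
\end{theorem}

For example, in $3$-Coloring every agent gets its favorite color with probability exactly $1/3$, and no deviation does better.

\subsection{The Reset Block}

Let $\nu$ be the law of a random map $f:\Sigma_0\to\Sigma_0$ whose values $f(x)\sim P(x,\cdot)$ are independent. Choose $s\ge1$ such that $P^s$ is positive on $\Sigma_0$, and fix $z\in\Sigma_0$. For $1\le i\le s$, let $g_i(x)$ be a label $y$ with $P(x,y)>0$, chosen so that $P^{s-i}(y,z)>0$ whenever this is possible. Then $\nu(g_i)>0$, and $g_s\circ\dots\circ g_1$ maps every label to $z$.

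Let $M\ge2$ be a common denominator of the probabilities $\nu(f)$. Fix tables $F_1,\dots,F_s$ that assign a map to each element of $\Z_M$, so that $F_i(c)\sim\nu$ for uniform $c$, and $F_i(0)=g_i$. Every edge of the ring will receive a \emph{coin} in $\Z_M$, which a table turns into the map of that edge.

Let $\Phi$ be the composition of $B$ independent maps with law $\nu$. It is constant whenever $g_1,\dots,g_s$ occur consecutively among them. So we can fix $B$ such that $\Phi$ is non-constant with probability at most $\min_{y\in\Sigma_0}\pi(y)/M$. For an independent $X\sim\pi$ we have $\Phi(X)\sim\pi$, and hence
\[
\Pr[\Phi\equiv y]\ge(1-1/M)\,\pi(y)\qquad\text{for all }y\in\Sigma_0 .
\]
A \emph{stretch} consists of $B$ consecutive edges. Its \emph{ticket} $\tau\in\Z_M$ is drawn from the composition $\Phi$ of their maps as follows. If $\Phi\equiv y$, then with probability $(1-1/M)\pi(y)/\Pr[\Phi\equiv y]$ the ticket is a uniform non-zero element of $\Z_M$. In all other cases it is $0$.

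\begin{lemma}\label{lem:ticket}
Take $s$ independent stretches with uniform coins, with compositions $\Phi_1,\dots,\Phi_s$ and tickets $\tau_1,\dots,\tau_s$. Let $X\sim\pi$ be independent of them and let $Z=\Phi_s\circ\dots\circ\Phi_1(X)$. Then $Z,\tau_1,\dots,\tau_s$ are mutually independent, $Z\sim\pi$, and every ticket is uniform.
\end{lemma}

\begin{proof}
Consider one stretch. For $t\ne0$ the definition gives
\[
\Pr[\tau=t,\ \Phi(X)=y]=\Pr[\tau=t,\ \Phi\equiv y]=\pi(y)/M .
\]
The sum of the left side over all $t\in\Z_M$ is $\pi(y)$, so the left side equals $\pi(y)/M$ for $t=0$ too. Now apply this to the stretches in order, each time conditioning on the earlier tickets.
\end{proof}

A \emph{block} consists of $K=2sB+2r+s$ consecutive edges, arranged from left to right as
\[
\boxed{\ s\text{ left stretches}\ \big|\ r\text{ buffer edges}\ \big|\ s\text{ pivots}\ \big|\ r\text{ buffer edges}\ \big|\ s\text{ right stretches}\ }
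\]
Each pivot is a single edge. All edges of the ring that are not pivots are \emph{plain}. A plain edge has a fresh uniform coin and uses the table $F_1$. Let $\ell_i$ and $\rho_i$ be the tickets of the $i$th left stretch and the $i$th right stretch. Pivot $i$ has the coin $\ell_i+\rho_i$ and uses the table $F_i$. Maps are always composed from left to right along the ring.

\begin{lemma}\label{lem:reset}
In an honestly generated block, the composition of all $K$ maps is always constant, and its value has law $\pi$.
\end{lemma}

\begin{proof}
If some ticket is non-zero, the composition over its stretch is already constant. If all tickets are zero, the pivots carry $g_1,\dots,g_s$, whose composition is constant.

To find the law of the value, apply the composition to an independent $X\sim\pi$. Let $Z$ be the label reached after the left stretches. Condition on the buffers and on the right stretches with their tickets. By Lemma~\ref{lem:ticket}, $Z$ and the pivot coins are still independent, with $Z\sim\pi$ and uniform coins. Hence all maps after the left stretches are independent of each other and of $Z$, and have law $\nu$. Each of them preserves $\pi$.
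\end{proof}

\subsection{Labeling a Ring}

Put $R=6K$ and $\alpha=2R+2$.

\paragraph{Anchors.}
The agents first compute, deterministically, a maximal set of \emph{anchors} with pairwise distances greater than $K$. To avoid knowing $N$ they use doubling, as in~\cite{KSV}. Stage $j=1,2,\dots$ handles the undecided agents with $\log^* id\le2^j$. These agents color the subgraph they induce in the $K$th power of the ring with $O(K^2)$ colors, by Linial's algorithm~\cite{Linial}. Then, color by color, each becomes an anchor unless there is already one within distance $K$. Stage $j$ has a fixed length $O(2^j)$, so all agents decide within $O(\log^* N)$ rounds. Consecutive anchors are between $K+1$ and $2K+1$ edges apart. A cheater may influence the anchors, and our analysis allows this.

\paragraph{Steps.}
Agents decide at different times, so the rest of the algorithm runs in locally synchronized \emph{steps}. An agent starts step $1$ when it has decided, and keeps relaying anchor messages for others. It starts step $t$ by sending \texttt{ready}$(t)$ on both edges. On each edge, the step-$t$ messages are exchanged in the first round after it has both sent and received \texttt{ready}$(t)$. It starts step $t+1$ when both exchanges are complete. If a message is malformed, or is missing from an exchange, or if a check fails, it outputs $\bot$ and stops.

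\begin{algorithm}[H]
\caption{Labeling a ring. Every phase has a fixed number of steps and is followed by $R$ idle steps.}
\label{alg}
\begin{enumerate}
\item \textbf{Layout.} Agent $v$ learns its distance $h(v)\in\{0,\dots,2K\}$ from the nearest anchor at or to the left of it. Neighbors exchange these values. On every edge from $u$ to its right neighbor $v$, both check that $h(v)=h(u)+1$, or that $h(v)=0$ and $h(u)\ge K$. The \emph{index} of this edge is $h(u)$. Consecutive edges with indices $0,\dots,K-1$ form a block.
\item \textbf{Coins.} On every plain edge, the endpoints exchange fresh uniform elements of $\Z_M$. The coin is their sum.
\item \textbf{Tickets.} The coins of each stretch are forwarded to the end of the stretch nearer the pivots, and the agent there draws the ticket. Ticket $\ell_i$ is forwarded to the left endpoint of pivot $i$ and ticket $\rho_i$ to its right endpoint. Neither travels further in this phase.
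\item \textbf{Pivots.} The endpoints of pivot $i$ exchange $\ell_i$ and $\rho_i$. The coin is $\ell_i+\rho_i$.
\item \textbf{Labels.} Agent $v$ collects the maps of the $3K$ edges to its left, checks that their composition is constant, and takes its value as $x_v$. Neighbors exchange labels, which gives $x_v^-$ and $x_v^+$. With $f,f'$ the maps of its left and right edges, $v$ checks that $x_v=f(x_v^-)$ and $x_v^+=f'(x_v)$. It outputs $(x_v^-,x_v,x_v^+)$.
\end{enumerate}
\end{algorithm}

The steps have two properties that we need. First, every exchange is simultaneous, so a neighbor must send its message before it sees the honest agent's. Second, the numbers of steps completed by two honest neighbors differ by at most one. Therefore, in a segment of $R$ agents, no agent starts a phase before all of them have finished the previous phase.

The next lemma bounds what an environment can achieve at each end of a segment. At the left end it may choose the starting label, but not the transitions. At the right end it cannot favor any outcome.

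\begin{lemma}\label{lem:ends}
Let $v_1,\dots,v_R$ be a segment running Algorithm~\ref{alg}, and let $\mathsf{OK}$ be the event that all its agents output triples. For all labels $y_{-r},\dots,y_r$,
\begin{align}
\val\big(\mathsf{OK},\ (x_{v_1}^-,x_{v_1},\dots,x_{v_r})=(y_0,\dots,y_r)\big)&\le\prod_{i=1}^rP(y_{i-1},y_i),\label{eq:left}\\
\val\big(\mathsf{OK},\ (x_{v_{R-r+1}},\dots,x_{v_R},x_{v_R}^+)=(y_{-r},\dots,y_0)\big)&\le\pi(y_{-r})\prod_{i=-r+1}^0P(y_{i-1},y_i).\label{eq:right}
\end{align}
\end{lemma}

\begin{proof}
Let $e_0,\dots,e_R$ be the edges incident to the segment, from left to right. We may assume that the environment is deterministic. No agent of the segment uses randomness before all have finished Phase 1, so the indices of these edges are fixed. They pass the checks, or else $\mathsf{OK}$ is impossible. In particular, any $2K+1$ consecutive edges include one of index $0$. Blocks cut by an end of the segment also count as blocks below.

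We may also assume that the environment never stalls forever and that its messages are well formed and on time, since other histories contribute nothing to $\mathsf{OK}$. Every edge then has a coin. The plain coins are independent and uniform, because each contains a fresh honest summand that is sent simultaneously with the other summand. On $\mathsf{OK}$, the label at the right end of each $e_i$ is the image of the label at its left end under the map of $e_i$.

\emph{Proof of \eqref{eq:left}.} It suffices to show that the coins of $e_0,\dots,e_{r-1}$ are independent and uniform. This is clear if they are all plain. Otherwise the pivots among them belong to one block. Let $J$ be the set of their numbers in that block. Because of the buffer, the right stretches of this block lie to the right of $e_r$, and all their endpoints are in the segment.

Condition on all randomness except that of the right stretches numbered by $J$. This fixes the plain coins among $e_0,\dots,e_{r-1}$, and leaves the tickets $\rho_i$, $i\in J$, independent and uniform. Before Phase 5, the environment learns something about these stretches only if $e_0$ is a pivot. It then receives the right ticket of that pivot in the same round in which it sends the left ticket. All the other tickets $\ell_i$, $i\in J$, were delivered in Phase 3. So the conditioning fixes every $\ell_i$ with $i\in J$, and the coins $\ell_i+\rho_i$ are conditionally independent and uniform, as required.

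\emph{Proof of \eqref{eq:right}.} Let $G$ be the last block with a pivot among $e_0,\dots,e_R$, and let $G'$ be the block before it. Some edge among $e_{R-3K+1},\dots,e_{R-K+1}$ starts a block, and that block ends by $e_R$. So $G$ starts at $e_{R-3K+1}$ or later, and $G'$ starts at $e_{R-5K}=e_K$ or later. Let $I$ be the interval of edges from the start of $G'$ to the end of the left stretches of $G$. All endpoints of edges in $I$ are in the segment.

Let $\ell_1,\dots,\ell_s$ be the left tickets of $G$. By Lemma~\ref{lem:reset}, the composition over $G'$ is a constant with law $\pi$. The plain edges between $G'$ and $G$ preserve this law. Hence the composition over $I$ is a constant $Z$, and by Lemma~\ref{lem:ticket} the variables $Z,\ell_1,\dots,\ell_s$ are independent, with $Z\sim\pi$ and uniform tickets. They depend only on the randomness used for the edges and stretches in $I$. Let $\Omega$ be all the other randomness of the segment.

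Suppose that pivots $1,\dots,j$ of $G$ are the ones among $e_0,\dots,e_R$. Condition on $\Omega$ and on $\ell_{j+1},\dots,\ell_s$. Before Phase 5, the only information about the randomness of $I$ that leaves $I$ is $\ell_1,\dots,\ell_s$. Of the tickets $\ell_1,\dots,\ell_j$, only $\ell_j$ can reach the environment, and only if $e_R$ is pivot $j$. In that case it arrives in the round in which the environment sends $\rho_j$, after $\rho_1,\dots,\rho_{j-1}$ were delivered in Phase 3. So the conditioning fixes $\rho_1,\dots,\rho_j$. It also fixes the plain coins to the right of $I$.

Under this conditioning, $Z$ and the coins $\ell_1+\rho_1,\dots,\ell_j+\rho_j$ are therefore independent, with $Z\sim\pi$ and uniform coins. There are no other pivots to the right of $I$. It follows that all coins to the right of $I$ are uniform and independent of each other and of $Z$. Applying their maps to $Z$ yields a stationary Markov chain with matrix $P$. Because of the buffer, this chain makes more than $r$ transitions. On $\mathsf{OK}$, its last $r+1$ states are the labels in~\eqref{eq:right}.
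\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
In an honest run the layout checks pass, and any $3K$ consecutive edges contain a whole block. By Lemma~\ref{lem:reset}, every agent obtains a constant composition in Phase 5. Let $v$ be the right neighbor of $u$ and let $f$ be the map of their edge. The composition of the $3K+1$ maps to the left of $v$ has the constant value $x_v$, and also the constant value $f(x_u)$. So all checks pass, and the output is legal because $P(x_u,f(x_u))>0$. Once all agents have decided on the anchors, a constant number of rounds remains.

Now let $a$ use any strategy. The $R$ agents to its right and the $R$ agents to its left form two segments. Since $n\ge2R+2$, they are disjoint and not adjacent. Regard $a$ and all remaining agents as their common environment. If the output is legal with labels $y$ around $a$, then the event in~\eqref{eq:left} occurs in the right segment and the event in~\eqref{eq:right} occurs in the left segment. Here we use that both neighbors of $a$ witness its label $y_0$. By Lemmas~\ref{lem:product} and~\ref{lem:ends}, this has probability at most $Q(y)$.

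When $a$ is honest, these probabilities sum to $1$ over $y$. So do the bounds $Q(y)$, and therefore every bound is attained.
\end{proof}

\begin{remark}
The proof allows all agents outside the two segments to deviate. So a coalition whose members are pairwise at distance at least $\alpha$ cannot raise the $r$-local utility of any member.
\end{remark}

\section{Impossibility Without Knowledge of $n$}\label{sec:imp}

We now show that, for flexible problems, Theorem~\ref{thm:alg} extends neither to arbitrary utilities nor to arbitrary networks.

\subsection{Arbitrary Utilities}

\begin{theorem}\label{thm:markov}
Suppose an algorithm for $D$ is an equilibrium for arbitrary utilities under some prior whose support contains all rings with at least $\alpha$ agents. Then there is a stochastic matrix $P$ on a subset of $\Sigma$, positive only on arcs of $D$, such that:
\begin{enumerate}
\item on every ring of $m\ge\alpha$ agents, the labeling $w_0\dots w_{m-1}$ has probability $\prod_{i\in\Z_m}P(w_i,w_{i+1})$, and labels outside the subset do not occur;
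\item all rows of $P^k$ are equal, and $\tr P=1$.
\end{enumerate}
In particular, $D$ is trivial.
\end{theorem}

\begin{proof}
A utility may be the indicator of one labeling of one ring. So on each ring with at least $\alpha$ agents, no deviation increases the probability of any legal labeling.

\emph{Step 1: the $id$s do not matter.} An agent can run the algorithm under any unused $id$. This produces the honest output law of another ring. No probability can increase and both laws sum to $1$, so the laws are equal. Any assignment of distinct $id$s can be turned into any other by such single changes. Hence for $m\ge\alpha$ the honest labeling has a law $\mu_m$ that depends only on $m$. Rotating the $id$s shows that $\mu_m$ is invariant under rotation. For a word $z$ of length at most $m$, we also write $\mu_m(z)$ for the probability that $z$ appears at a given position.

\emph{Step 2: cutting a ring.} Let $w,w'$ be words of lengths $m,m'\ge\alpha$ with the same first letter $x$. In a ring of $m+m'$ agents, take agents $0$ and $m$ as the environment of the two segments between them. If the labeling is $ww'$, both segments close with $x$, and the resulting labelings are $w$ and $w'$. By equilibrium on the two smaller rings, these events have values at most $\mu_m(w)$ and $\mu_{m'}(w')$. Lemma~\ref{lem:product} gives
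\begin{equation}\label{eq:sub}
\mu_{m+m'}(ww')\le\mu_m(w)\,\mu_{m'}(w').
\end{equation}

\emph{Step 3: a limit process.} Choose $T_1<T_2<\cdots$ such that for every word $z$, the average of $\mu_m(z)$ over $\max(\alpha,|z|)\le m\le T_j$ converges as $j\to\infty$. The limits $\mu(z)$ define a stationary process on $\Sigma^{\Z}$.

Let $y,z$ be words, possibly empty. For large $m'$, sum~\eqref{eq:sub} over all $w'$ that start with $xz$ and end with $y$. By rotation invariance, $\mu_{m+m'}(ywxz)\le\mu_m(w)\mu_{m'}(yxz)$. Averaging over $m'$ gives
\begin{equation}\label{eq:insert}
\mu(ywxz)\le\mu_m(w)\,\mu(yxz)
\end{equation}
for every word $w$ of length $m\ge\alpha$ that starts with $x$.

\emph{Step 4: the limit is Markov.} Let $y',z'$ be two more words. For large $m$, sum~\eqref{eq:insert} over all $w$ that start with $xz'$ and end with $y'$. The right side becomes $\mu_m(y'xz')\mu(yxz)$. The left side becomes the $\mu$-probability that $yxz'$ appears with its displayed $x$ at position $0$, and $y'xz$ appears with its displayed $x$ at position $m$.

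Let $\varphi(\cdot)$ denote the limiting frequency of a word in a sample from $\mu$. It is a random variable with mean $\mu(\cdot)$. Averaging over $m\le T_j$ and applying the ergodic theorem, we get
\[
\E[\varphi(yxz')\,\varphi(y'xz)]\le\mu(y'xz')\,\mu(yxz).
\]
For $y'=y$ and $z'=z$, this says that $\varphi(yxz)$ has variance zero. So $\varphi=\mu$ almost surely on all non-empty words, and the inequality becomes
\[
\mu(yxz')\,\mu(y'xz)\le\mu(y'xz')\,\mu(yxz).
\]
Exchanging $z$ and $z'$ gives the reverse inequality. Taking $y'$ and $z'$ empty, we obtain $\mu(yx)\mu(xz)=\mu(x)\mu(yxz)$. Thus $\mu$ is a Markov chain on the labels with $\mu(x)>0$, with matrix $P(x,x')=\mu(xx')/\mu(x)$. Its positive entries are arcs of $D$.

\emph{Step 5: the spectrum.} Take $y$ and $z$ empty in~\eqref{eq:insert} and divide by $\mu(x)$. For every word $w$ of length $m\ge\alpha$ over the states of $P$, this gives
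\begin{equation}\label{eq:cyc}
\prod_{i\in\Z_m}P(w_i,w_{i+1})\le\mu_m(w).
\end{equation}
Summing over $w$ yields $\tr P^m\le1$. List the eigenvalues of $P$, with multiplicity, as $1,\lambda_2,\dots,\lambda_t$. Then $\sum_{i\ge2}\lambda_i^m\le0$ for all $m\ge\alpha$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large $m$ for which every non-zero $\lambda_i^m$ has positive real part. Hence all the $\lambda_i$ are zero.

It follows that $\tr P^m=1$ for all $m\ge1$. So~\eqref{eq:cyc} is an equality and accounts for all of $\mu_m$, which proves the first claim. By the Cayley--Hamilton theorem, $P^k(P-I)=0$, so each row of $P^k$ is a stationary distribution. The eigenvalue $1$ is simple, so these rows are equal. Finally, $\tr P=1$ implies that $P(x,x)>0$ for some $x$, and $D$ has a loop at $x$.
\end{proof}

Knowledge Sharing corresponds to a graph $D$ that has only loops, with the random inputs regarded as private coins. There $P$ is an identity matrix of trace $1$, so the common output is fixed in advance. This recovers, for rings and with no knowledge of $n$, the impossibility of Knowledge Sharing shown in~\cite{AMRS}.

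\subsection{Arbitrary Networks}\label{sec:general}

In this subsection the network is any $2$-connected graph with a direction on each edge. Communication is still bidirectional. An agent initially knows its $id$ and the directions of its edges, and it outputs its own label and those of all its neighbors. The output is legal if the reports agree and every edge is labeled by an arc of $D$.

\begin{theorem}\label{thm:general}
Suppose $D$ has no loop, and let $d=\lfloor3\log_2k\rfloor+1$. No algorithm is an equilibrium for own-label utilities on every sufficiently large feasible $2$-connected network of maximum degree at most $kd$.
\end{theorem}

\begin{proof}
Suppose there is one. Let $m$ be a large multiple of the length of a cycle in $D$. Draw all $id$s independently and uniformly from $\{1,\dots,N\}$ and let $N\to\infty$, so that collisions have probability $o(1)$.

In a legal labeling of a ring, each label is held by at most half of the agents. By symmetry, a given honest agent in a ring of $m$ agents gets label $x$ with probability at most $1/2+o(1)$. By equilibrium, the event that a random segment of $m-1$ agents closes with $x$ has value at most $1/2+o(1)$.

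Build a network from $k+1$ \emph{hubs} by joining hub $i$ to hub $j$, for all $i<j$, with $d$ internally disjoint directed paths of $m$ edges. It is $2$-connected and has maximum degree $kd$. It is feasible, since all hubs can take the same label on the chosen cycle. In every legal output, two hubs share some label $x$, and then all $d$ segments between them close with $x$. Lemma~\ref{lem:product} and a union bound give
\[
1-o(1)\le k\binom{k+1}{2}\Big(\frac12+o(1)\Big)^d\le k^3\,2^{-d}+o(1).
\]
This contradicts $2^d>k^3$.
\end{proof}

\section{How Much Knowledge Do Global Problems Need?}\label{sec:global}

We return to rings. Throughout this section $D$ is global and $L=k!$. Every period divides $L$, and every ring whose size is a multiple of $L$ is feasible. The next lemma says that, in a global problem, labels repeat at distances divisible by $L$ at least twice as often as independent labels would.

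\begin{lemma}\label{lem:repeat}
Fix a legal labeling of a ring of $n$ agents, where $L$ divides $n$. Let $S$ be a set of $\varphi n$ agents that have the same label. If $u$ is a uniform position and $J$ is independent and uniform in $\{0,\dots,n/L-1\}$, then
\[
\Pr[u\in S\text{ and }u+LJ\in S]\ge2\varphi^2 .
\]
\end{lemma}

\begin{proof}
The labeling is a closed walk in one component of $D$, of some period $p\ge2$. Positions with the same label are congruent modulo $p$. So $S$ meets at most $L/2$ of the residue classes modulo $L$. Let $\varphi_c$ be its density in class $c$. Then $\sum_c\varphi_c=L\varphi$, and the probability is $\frac1L\sum_c\varphi_c^2$. By the Cauchy--Schwarz inequality, this is at least $2\varphi^2$.
\end{proof}

\subsection{Priors on a Range $[\alpha,\beta]$}

\begin{theorem}\label{thm:global}
For every global problem there is a constant $C$ with the following property. For all $\alpha\ge3$ and $C\alpha\le\beta\le\infty$ there is a prior, whose support is the set of all feasible rings with $\alpha\le n\le\beta$, under which no algorithm is an equilibrium for own-label utilities. In fact, for every algorithm whose honest runs on these rings are legal, some deviation obtains some label with more than $4/3$ times its honest probability.
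\end{theorem}

\begin{proof}
Fix $\delta>0$ so small that $\sqrt2(1-5\delta)-k(2\sqrt\delta+3\delta)>4/3$, and put $\theta=\delta/\alpha$. Let $J$ and $J'-1$ be independent, each equal to $j\ge0$ with probability $\theta(1-\theta)^j$. Let $W=\{j:\alpha\le Lj\le C\alpha/2\}$. Each of $J,J'$ falls below $W$ with probability at most $\theta\alpha=\delta$. Each falls above $W$ with probability at most
\[
(1-\theta)^{C\alpha/(2L)-1}\le e^{\delta-\delta C/(2L)},
\]
and we choose $C$ to make this at most $\delta$. So $\Pr[J,J'\in W]\ge1-4\delta$. Given this event, $J$ and $J'$ are independent with the same law $\sigma_0(j)\propto(1-\theta)^j$ on $W$. Choose $N$ so large that $C\alpha$ independent uniform $id$s from $\{1,\dots,N\}$ are distinct with probability at least $1-\delta$.

\emph{The prior.} With probability $1-\delta$, the ring has $Lj$ agents with $j\sim\sigma_0$, and uniformly random distinct $id$s from $\{1,\dots,N\}$. With probability $\delta$, it is drawn from any fixed distribution with the required support.

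Let $\mathcal S$ be a segment of $Lj-1$ agents, with $j\sim\sigma_0$ and independent uniform $id$s from $\{1,\dots,N\}$. Let $V_x$ be the value of the event that $\mathcal S$ closes with $x$. Under the prior, the segment that an agent faces is within total variation distance $2\delta$ of $\mathcal S$. So the agent has a strategy that obtains $x$ with probability at least $V_x-3\delta$.

\emph{A lower bound on $V_x$.} Run the algorithm honestly on a ring of $n=L(J+J')$ agents with independent uniform $id$s from $\{1,\dots,N\}$. Call the ring \emph{proper} if $\alpha\le n\le C\alpha$ and the $id$s are distinct. This has probability at least $1-5\delta$, and on a proper ring the output is legal. Let $\varphi_x$ be the fraction of agents with label $x$ if the ring is proper, and $0$ otherwise. Then $\sum_x\E\varphi_x\ge1-5\delta$.

Let $A_x$ be the event that the ring is proper and agents $0$ and $LJ$ both get label $x$. Given $n$, the variable $J$ is uniform in $\{0,\dots,n/L-1\}$ and independent of the run, and the law of the run is invariant under rotation. Lemma~\ref{lem:repeat} gives
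\[
\Pr[A_x]\ge2\,\E[\varphi_x^2]\ge2(\E\varphi_x)^2 .
\]
On the other hand, given $J,J'\in W$, the two segments between agents $0$ and $LJ$ are independent copies of $\mathcal S$. On $A_x$, both close with $x$. By Lemma~\ref{lem:product}, $\Pr[A_x]\le V_x^2+4\delta$.

Hence $V_x\ge\sqrt2\,\E\varphi_x-2\sqrt\delta$, and by the choice of $\delta$ we have $\sum_x(V_x-3\delta)>4/3$. The honest probabilities of the labels sum to $1$. So for some $x$, the quantity $V_x-3\delta$ exceeds $4/3$ times the honest probability of $x$.
\end{proof}

\subsection{Algorithms That Read Preferences}

The Coloring algorithms of~\cite{AMRS} take the agents' preferences as input. To cover such algorithms, give every agent an independent uniform preferred label, which its code may read. The honest run must be legal for all preferences. Equilibrium on a ring now means that no agent, whatever its own preference, gains by deviating in expectation over the preferences of the others.

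\begin{theorem}\label{thm:reading}
A global problem has no equilibrium with no knowledge of $n$ for own-label utilities, even if the algorithm may read independent uniform preferences.
\end{theorem}

\begin{proof}
Suppose there is one for feasible rings with at least $\alpha$ agents. All ring sizes below are multiples of $L$ that are at least $\alpha$. Draw the $id$s as uniformly random distinct elements of $\{1,\dots,N\}$. Let $q_m(x)$ be the probability that an honest agent who prefers $x$ gets $x$ in a ring of size $m$. We take its limit as $N\to\infty$, along a subsequence on which all these probabilities converge.

An agent can behave as if it preferred one fixed label, whatever its true preference. The label it then gets has the same law for every true preference, so equilibrium implies $\sum_xq_m(x)\ge1$. Equilibrium also implies that, for a segment of $m-1$ agents with independent $id$s and preferences, closing with $x$ has value at most $q_m(x)+o(1)$.

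In a ring of size $n$, let $S$ be the set of agents who prefer $x$ and get it. Its expected density tends to $q_n(x)/k$. By Lemma~\ref{lem:product}, for $\alpha\le m\le n-\alpha$, agents $0$ and $m$ both belong to $S$ with probability at most $q_m(x)q_{n-m}(x)/k^2+o(1)$. Only a bounded number of distances $m$ fall outside this range. Lemma~\ref{lem:repeat} and Jensen's inequality therefore give
\[
2\,q_n(x)^2\le\frac Ln\sum_{\substack{\alpha\le m\le n-\alpha\\ L\mid m}}q_m(x)\,q_{n-m}(x)+O(1/n).
\]
Let $\bar q=\limsup_nq_n(x)$. The inequality yields $2\bar q^{\,2}\le\bar q^{\,2}$, so $\bar q=0$. This holds for every $x$, which contradicts $\sum_xq_n(x)\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Trivial and flexible problems have a component of period $1$, so Theorem~\ref{thm:alg} applies to them. Theorem~\ref{thm:global} gives part 3, and with $\beta=\infty$ it excludes global problems from parts 1 and 2. In part 2, trivial problems use a constant labeling, and Theorem~\ref{thm:markov} excludes flexible problems.
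\end{proof}

\section{Discussion}

For witnessed locally checkable problems on oriented rings, the need for a-priori knowledge is decided by locality. In a global problem, distant labels are correlated, and a duplicating agent can exploit the correlation. In a flexible problem, a reset block removes all influence across a constant distance, and agents with local preferences have nothing to gain. If preferences may concern the whole ring, the output must be a Markov chain that mixes exactly in finite time, and only trivial problems allow one.

Several questions remain.
\begin{enumerate}
\item Which flexible problems have an equilibrium without witnessing, when algorithms may read preferences?
\item For flexible problems and arbitrary utilities, Theorem~\ref{thm:markov} shows that some knowledge of $n$ is needed. How large can $\beta$ be, as a function of $\alpha$, when agents know that $\alpha\le n\le\beta$?
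\item Theorem~\ref{thm:general} uses networks of degree $O(k\log k)$. What is the classification in networks of maximum degree $3$, or in rings with inputs?
\item Algorithm~\ref{alg} depends on simultaneous exchanges across an edge. Which problems have an equilibrium in asynchronous rings of unknown size?
\end{enumerate}

\end{document}
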